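# BeliefMask: Proving Mistake Lower Bounds for Local Learning Rules by Exploiting Coordinate-wise Variance

Claude

*Autonomous unpublished manuscript*

## Abstract

A rule for training a threshold gate is *local* if each weight is computed from its own past inputs and from the past labels and predictions. Perceptron and Winnow are local and can be very slow, while the classical efficient algorithms are not local. Servedio conjectured in 2002 that no local algorithm learns threshold functions efficiently. We prove this in the mistake-bound model: every deterministic local rule makes $2^{\Omega(\sqrt n)}$ mistakes on some threshold function over $\{0,1\}^n$, whatever its memory, precision and running time. For real inputs with margin $\gamma$, every such rule makes $\Omega(\gamma^{-2})$ mistakes already in dimension $O(\log(1/\gamma))$. Perceptron is therefore optimal among local rules in a regime where unrestricted learners need only $O(\log^2(1/\gamma))$ mistakes. The proofs turn a small coordinate-wise mean-to-variance ratio into a strategy for the teacher. We also show that the answer is reversed for i.i.d. examples, where a mistake-driven local rule with no memory besides its weights PAC learns all Boolean threshold functions in polynomial time.

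## I. Introduction

Most rules for training neural networks update each weight separately. For a single threshold gate, the classical examples are Perceptron [1], [2] and Winnow [3]. In both, a weight reacts only to its own input and to the error signal. Adaptive optimizers such as Adam [4], AdaBelief [5] and FastAdaBelief [6] keep this structure and give each weight a private memory.

The classical local rules are slow. Perceptron can make exponentially many mistakes on Boolean inputs [7]. Maass and Turán [8] obtained a polynomial mistake bound from cutting-plane methods, which control all weights jointly. They also proved an exponential lower bound for *$k$-bounded* algorithms, in which each weight is changed by a bounded number of commuting operations. Schmitt [9] and Servedio [10] showed that Perceptron and Winnow are inefficient in the PAC model as well. On this evidence, Servedio conjectured that no local algorithm can learn linear threshold functions efficiently [10].

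These lower bounds depend on the form of the update. The argument of [8] compares the $2^{\Theta(n^2)}$ threshold functions with the number of reachable weight vectors. A weight that remembers the order of its inputs can reach $2^t$ values in $t$ rounds, and the same count then gives only $t=\Omega(n)$. An exponential moving average already has such a memory. Blanchard [11] proved strong lower bounds for the related feasibility problem, but those bounds restrict memory, which locality does not. To our knowledge, it has remained open *whether locality alone forces a superpolynomial number of mistakes*.

We answer this question using a mean-to-variance ratio. A similar ratio appears in FastAdaBelief, which divides each coordinate's mean signal by its variance, so that a noisy coordinate is trusted little. We design a teacher, BeliefMask, that keeps this ratio tiny at every coordinate while the noise cancels exactly along the hypothesis and along the target. Every example is then a counterexample, but no weight can collect useful evidence from it. Table I compares the results.

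**Table I. Learning a threshold gate.**

| Rules | Examples | Result |
|---|---|---|
| Cutting planes [8] | Boolean, worst case | $\mathrm{poly}(n)$ mistakes |
| $k$-bounded [8] | Boolean, worst case | exponentially many mistakes |
| Perceptron, Winnow [9], [10] | Boolean, i.i.d. | not efficient |
| All local rules (Theorem 2) | Boolean, worst case | $2^{\Omega(\sqrt n)}$ mistakes |
| All local rules (Theorem 3) | margin $\gamma$, worst case | $\Omega(\min\{\gamma^{-2},2^{\Omega(n)}\})$ mistakes |
| A memoryless local rule (Theorem 4) | Boolean, i.i.d. | polynomial time |

This paper makes three contributions.

- We prove the conjecture in the mistake-bound model. The bound holds even when blocks of $\sqrt n/4$ weights share all their information.
- We show that Perceptron's bound $\gamma^{-2}$ is optimal among local rules, up to a constant, in dimension $O(\log(1/\gamma))$. The classical lower bound from orthogonal examples needs dimension about $\gamma^{-2}$.
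- We show that the PAC version of the conjecture is false under our definition of locality, and also under a much stricter one.

## II. Notation and Preliminaries

### A. Notation

**Table II. Notation.**

| Symbol | Meaning |
|---|---|
| $z_t,\ y_t,\ \hat y_t$ | input, label and prediction in round $t$ |
| $z_{1:t,i}$ | the sequence $z_{1,i},\dots,z_{t,i}$ |
| $(w_t,b_t)$, $(w^*,b^*)$ | weights and threshold of the hypothesis and of the target |
| $\odot$, $x^2$ | entry-wise product and entry-wise square |
| $\lVert\cdot\rVert$ | Euclidean norm |
| $\mathbf 1$, $I$ | all-ones vector and identity matrix |
| $\preceq$ | positive semidefinite order |

### B. Online Learning

The gate $(w,b)$ outputs $+1$ on input $z$ if $\langle w,z\rangle\ge b$, and $-1$ otherwise. In round $t$ the learner holds a gate $(w_t,b_t)$, receives $z_t$, and outputs that gate's prediction $\hat y_t$. It then sees the label $y_t$ given by a fixed target gate. The round is a mistake if $\hat y_t\ne y_t$.

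**Definition 1.** A rule is *local* if there are Borel functions $F_{t,i}$ such that
$$
w_{t,i}=F_{t,i}(z_{1:t-1,i},\,y_{1:t-1},\,\hat y_{1:t-1}),\qquad b_t=F_{t,0}(y_{1:t-1},\,\hat y_{1:t-1}).
$$
It is *$\kappa$-local* if the coordinates are partitioned into fixed blocks of size at most $\kappa$, and $F_{t,i}$ may read the past inputs of the whole block containing $i$.

The functions are otherwise arbitrary and may depend on $n$ and on the margin. Rules are deterministic throughout. By fixing the seed, our lower bounds also cover randomized rules against a teacher who knows the seed.

### C. FastAdaBelief

AdaBelief [5] tracks, for each coordinate $i$, a moving average $\bar g_{t,i}$ of the gradient and a moving average of the squared residual $(g_{t,i}-\bar g_{t,i})^2$. Let $v_{t,i}$ be the running maximum of the latter. FastAdaBelief [6] removes the usual square root and takes the step
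$$
\frac{\alpha\,\bar g_{t,i}}{t\,v_{t,i}+\delta_0},
$$
where $\alpha$ and $\delta_0$ are positive constants.

This ratio has a statistical meaning. The log-likelihood ratio of $\mathcal N(\mu,v)$ against $\mathcal N(0,v)$ at an observation $x$ is $(\mu/v)x-\mu^2/(2v)$. Thus mean over variance is the weight of evidence that one coordinate should give to an observation, and the coordinate needs about $v/\mu^2$ rounds to detect its mean. A similar limitation applies to every local rule.

## III. BeliefMask

We first describe how the teacher generates its noise, then explain the design, and finally state the guarantees.

### A. Algorithm Design

The teacher works with $m$ *sites*, each consisting of one or more coordinates. Site $j$ has a hidden sign $u_j$. In round $t$ it receives a real number $\zeta_{t,j}$, from which its input is built.

**Definition 2.** Under the *reference law* $Q$, the vector $u$ is uniform on $\{\pm1\}^m$, and the $\zeta_{t,j}$ are standard Gaussians independent of each other and of $u$. A *site statistic of round $t$* is a vector $\varphi$ whose entry $\varphi_j$ is a Borel function of $\zeta_{1:t-1,j}$. For bounded $\varphi$ we write
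$$
\operatorname{av}(\varphi)=\frac1m\sum_{j=1}^m\mathbb E_Q\,\varphi_j .
$$

The algorithm is given functions $s_t,r_t$ that satisfy the following conditions for all $t\le T$.

**Condition 1.** The vectors $s_t\in[0,1]^m$ and $r_t\in[-1,1]^m$ are site statistics of round $t$.

**Condition 2.** $\operatorname{av}(s_t^2)\ge 1/4$ and $\operatorname{av}(r_t^2)\ge1/4$.

In the applications, $s_t$ rescales the inputs and $r_t$ represents the rescaled hypothesis. Call a pair $a,r\in[-1,1]^m$ *balanced* if
$$
\|a\|^2\ge m/5,\qquad \|r\|^2\ge m/5,\qquad |\langle a,r\rangle|\le m/10. \tag{1}
$$

> **Algorithm 1: BeliefMask**
>
> **Input:** $m$, $T$, $\delta>0$, and the functions $(s_t,r_t)_{t\le T}$.
>
> Draw $u$ uniformly from $\{\pm1\}^m$. For $t=1,\dots,T$:
>
> 1. Evaluate $s_t$ and $r_t$, and put $a_t=u\odot s_t$.
> 2. If $(a_t,r_t)$ is balanced, let $P$ be the orthogonal projector onto $\{a_t,r_t\}^\perp$, solve $(P\odot P)\lambda=\mathbf 1$, and set
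> $$C_t=P\operatorname{diag}(\lambda)P,\qquad \mu_t=\delta\Big(a_t-\frac{\langle a_t,r_t\rangle}{\|r_t\|^2}\,r_t\Big).$$
> 3. Otherwise set $C_t=I$ and $\mu_t=0$.
> 4. Output $\zeta_t=\mu_t+C_t^{1/2}\xi_t$, where $\xi_t\sim\mathcal N(0,I)$ is drawn afresh.

Lemma 2 in Appendix A shows that Step 2 is well defined and that $C_t$ has unit diagonal. This construction of a correlation matrix with a prescribed kernel is due to Saunderson, Chandrasekaran, Parrilo and Willsky [12].

### B. Why can BeliefMask hide the target?

**Table III. A balanced round, conditionally on $u$ and the past.**

| Quantity | Role | Mean | Variance |
|---|---|---|---|
| $\zeta_{t,j}$ | seen by site $j$ | $O(\delta)$ | $1$ |
| $\langle r_t,\zeta_t\rangle$ | decides the prediction | $0$ | $0$ |
| $\langle a_t,\zeta_t\rangle$ | decides the label | at least $\delta m/10$ | $0$ |

By Table III, the prediction and the label are controlled exactly, while each site has a mean-to-variance ratio of order $\delta$. A site therefore needs about $\delta^{-2}$ rounds to learn its sign. Two difficulties stand between this observation and a proof.

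First, one weight may dominate all the others, so that its noise cannot be cancelled. The teacher must shrink that input. If the shrinkage depended on the other realized weights, the sites could use it to exchange messages. We therefore compute the common scale from the reference law, which makes it a constant that carries no message.

Second, the reference law must describe the actual process, although the sites receive correlated noise for exponentially many rounds. A Gaussian Hölder inequality [13] shows that averages over sites still concentrate around their reference values. The only loss that grows with time is the sum of squared means over variances, which is at most $t\delta^2m$.

### C. Theoretical Guarantee

**Theorem 1.** *Suppose that Conditions 1 and 2 hold, $m\ge10^4$, $T\le e^{m/1000}$ and $T\delta^2\le1/800$. With probability at least $1/2$, Algorithm 1 satisfies, for all $t\le T$,*
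$$
\langle r_t,\zeta_t\rangle=0,\qquad \langle u\odot s_t,\zeta_t\rangle\ge\frac{\delta m}{10},\qquad \|\zeta_t\|\le2\sqrt m. \tag{2}
$$

The proof is in Appendix A. Our main result is the following consequence.

**Theorem 2.** *Let $n$ be sufficiently large and $\kappa\le\sqrt n/4$. For every $\kappa$-local rule there are a target gate and a sequence of at least $e^{\sqrt n/4000}$ inputs in $\{0,1\}^n$ on which the rule errs in every round.*

For real inputs we obtain the optimal dependence on the margin.

**Theorem 3.** *Let $n\ge10^4$, $\gamma\in(0,1)$ and*
$$
T=\Big\lfloor\min\Big\{\frac{1}{320000\,\gamma^2},\ e^{n/1000}\Big\}\Big\rfloor .
$$
*For every local rule there are a unit vector $w^*$ and examples $(z_t,y_t)_{t\le T}$, with $\|z_t\|\le1$ and $y_t\langle w^*,z_t\rangle\ge\gamma$, on which the rule errs in every round.*

Theorem 3 is the simpler application and is proved in Appendix B. Theorem 2 is proved in Appendix C.

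**Corollary 1.** *If $n\ge\max\{10^4,\,2000\ln(1/\gamma)\}$, the best mistake bound of a local rule in the setting of Theorem 3 is $\Theta(\gamma^{-2})$ as $\gamma\to0$.*

Indeed, $e^{n/1000}\ge\gamma^{-2}$ in this range, and Perceptron is a local rule that makes at most $\gamma^{-2}$ mistakes [2]. Cutting-plane methods make $O(n\log(1/\gamma))$ mistakes, which is $O(\log^2(1/\gamma))$ at the smallest such $n$.

**Corollary 2.** *Theorems 2 and 3 apply to every deterministic optimizer that computes each parameter from its own past partial derivatives of the hinge loss $\max\{0,\,1-y(\langle w,z\rangle-b)\}$. This includes Adam, AdaBelief and FastAdaBelief with any fixed schedule of hyperparameters, unconstrained or on a box.*

On a mistake, the gradient with respect to $(w,b)$ is $(-yz,y)$. The rule that always feeds this vector to the optimizer is local. On its hard sequence every round is a mistake, so the two runs coincide.

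## IV. Discussion on Random Examples

In our lower bounds the label sequence is fixed in advance and carries no information. With i.i.d. examples, a weight can influence the labels of the mistakes and so send messages. This changes the answer, even for very restricted rules.

**Definition 3.** A local rule is *memoryless* if it changes nothing after a correct prediction and, after a mistake on $(z,y)$, applies a single function $F$:
$$
w_i\leftarrow F(w_i,z_i,y),\qquad b\leftarrow F(b,0,y).
$$
The initial values may differ between coordinates.

**Theorem 4.** *For all $n$ and $\varepsilon,\eta\in(0,1/2)$ there are a memoryless local rule and integers $H,\ell$ with the following property. Run the rule on i.i.d. inputs from any distribution on $\{0,1\}^n$, labeled by any gate. Stop after $H$ mistakes or after $\ell$ consecutive correct predictions. With probability at least $1-\eta$, the final hypothesis has error at most $\varepsilon$. The number of examples, the bit length of the weights and the running time are polynomial in $n$, $1/\varepsilon$ and $1/\eta$.*

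The proof is in Appendix D. The rule is artificial: it hides a computation in its weights, in the spirit of Abbe and Sandon [14]. The conjecture was posed in a study of PAC learning [10], and Theorem 4 shows that in that model it needs a restriction beyond Definition 3. We do not decide the PAC question for narrower classes, such as $k$-bounded rules.

## V. Conclusion and Future Work

We determined whether local rules can learn threshold functions efficiently. They cannot in the mistake-bound model, even with unlimited memory, and they can in the PAC model, even without memory besides their weights. The lower bounds come from keeping each site's mean-to-variance ratio small with noise that cancels across sites.

The Boolean exponent is not settled. Our lower bound is $2^{\Omega(\sqrt n)}$, whereas Perceptron makes at most $2^{O(n\log n)}$ mistakes, and the bound of [8] remains stronger for the rules that it covers. We also leave open the dependence on $\gamma$ in a fixed dimension, and the power of shared randomness hidden from the teacher.

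## Appendix A. Analysis of BeliefMask

We use the following special case of Theorem 1(i) of Chen, Dafnis and Paouris, a form of the Brascamp–Lieb inequality. In this appendix $g$ denotes a standard Gaussian variable.

**Lemma 1** ([13]). *Let $X\sim\mathcal N(0,C)$, where $C$ has unit diagonal, may be singular, and satisfies $C\preceq pI$. For nonnegative measurable functions $f_j$,*
$$
\mathbb E\prod_j f_j(X_j)\le\prod_j\big(\mathbb E f_j(g)^p\big)^{1/p}.
$$

**Lemma 2.** *Let $m\ge180$. In every round of Algorithm 1, $C_t$ is well defined, has unit diagonal, and satisfies $0\preceq C_t\preceq\frac32I$. Also $\|\mu_t\|^2\le\delta^2m$. In a balanced round, the first two statements of (2) hold.*

*Proof.* Unbalanced rounds are immediate. Consider a balanced round and drop the index $t$.

By (1), the Gram matrix of $a$ and $r$ has smallest eigenvalue at least $m/10$. Hence the projector $\Pi=I-P$ onto their span satisfies
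$$
\Pi_{jj}\le\frac{10}{m}(a_j^2+r_j^2)\le\frac19 .
$$
Write $P\odot P=I-E$, where $E=2\operatorname{diag}(\Pi_{11},\dots,\Pi_{mm})-\Pi\odot\Pi$. Since $\sum_k\Pi_{jk}^2=\Pi_{jj}$, every absolute row sum of $E$ is at most $1/3$. Thus $\lambda=\sum_{k\ge0}E^k\mathbf 1$ exists and has entries in $[1/2,3/2]$. It follows that $0\preceq C\preceq\frac32I$ and $C_{jj}=\sum_kP_{jk}^2\lambda_k=1$.

The vector $\mu$ is the projection of $\delta a$ onto $r^\perp$, so $\|\mu\|^2\le\delta^2m$. Since $Ca=Cr=0$, we have $\langle r,\zeta\rangle=\langle r,\mu\rangle=0$ and
$$
\langle a,\zeta\rangle=\delta\Big(\|a\|^2-\frac{\langle a,r\rangle^2}{\|r\|^2}\Big)\ge\delta\Big(\frac m5-\frac m{20}\Big)\ge\frac{\delta m}{10}.\qquad\blacksquare
$$

From now on, $\mathbb E$ and $\Pr$ without a subscript refer to the law generated by Algorithm 1.

**Lemma 3.** *Let $m\ge180$ and $0\le t\le T$. For nonnegative Borel functions $f_j=f_j(u_j,\zeta_{1:t,j})$,*
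$$
\mathbb E\prod_jf_j\le e^{t\delta^2m}\prod_j\big(\mathbb E_Qf_j^2\big)^{1/2}. \tag{3}
$$

*Proof.* For $h\ge0$ and $\nu\in\mathbb R$, a change of measure and Hölder's inequality give
$$
\mathbb E\,h(\nu+g)^{3/2}=\mathbb E\big[h(g)^{3/2}e^{\nu g-\nu^2/2}\big]\le\big(\mathbb E\,h(g)^2\big)^{3/4}\big(e^{6\nu^2}\big)^{1/4}.
$$
Given $u$ and $\zeta_{1:k-1}$, the vector $\zeta_k$ has law $\mathcal N(\mu_k,C_k)$. Apply Lemma 1 with $p=3/2$, then the inequality above, then the bound on $\|\mu_k\|$. For any nonnegative $h_j$ this gives
$$
\mathbb E\Big[\prod_jh_j(\zeta_{k,j})\ \Big|\ u,\zeta_{1:k-1}\Big]\le e^{\delta^2m}\prod_j\big(\mathbb E\,h_j(g)^2\big)^{1/2}. \tag{4}
$$
The functions $h_j$ may depend on the variables being conditioned on, in which case the expectations on the right are over $g$ only.

Set $f_j^{(t)}=f_j$, and for $k=t,\dots,1$ define
$$
f_j^{(k-1)}(u_j,\zeta_{1:k-1,j})=\Big(\mathbb E_g\,f_j^{(k)}(u_j,\zeta_{1:k-1,j},g)^2\Big)^{1/2}.
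$$
By (4), $\mathbb E\prod_jf_j^{(k)}\le e^{\delta^2m}\,\mathbb E\prod_jf_j^{(k-1)}$. Finally, the signs $u_j$ are independent, so
$$
\mathbb E\prod_jf_j^{(0)}(u_j)\le\prod_j\big(\mathbb E f_j^{(0)}(u_j)^2\big)^{1/2}=\prod_j\big(\mathbb E_Qf_j^2\big)^{1/2}.\qquad\blacksquare
$$

*Proof of Theorem 1.* Let each $\varphi_j=\varphi_j(u_j,\zeta_{1:t-1,j})$ take values in an interval of length $d$. Apply (3) to $f_j=\exp(\theta(\varphi_j-\mathbb E_Q\varphi_j))$. Hoeffding's lemma gives $(\mathbb E_Qf_j^2)^{1/2}\le e^{\theta^2d^2/4}$. With $\theta=1/(10d)$, Markov's inequality yields
$$
\Pr\Big(\sum_j(\varphi_j-\mathbb E_Q\varphi_j)\ge\frac{dm}{20}\Big)\le e^{T\delta^2m-m/400}\le e^{-m/800}. \tag{5}
$$

Use (5) for $-s_{t,j}^2$ and $-r_{t,j}^2$ with $d=1$, and for $\pm u_js_{t,j}r_{t,j}$ with $d=2$. The last two have mean zero under $Q$, by Condition 1. Together with Condition 2, this shows that round $t$ is balanced except with probability at most $4e^{-m/800}$.

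Next apply (3) to $f_j=e^{\zeta_{t,j}^2/8}$. Since $\mathbb E e^{g^2/4}=\sqrt2$,
$$
\Pr\big(\|\zeta_t\|^2>4m\big)\le e^{-m/2}\,e^{m/800}\,2^{m/4}\le e^{-m/800}.
$$
By Lemma 2 and a union bound, (2) fails in some round with probability at most $5Te^{-m/800}\le5e^{-m/4000}<1/2$. $\blacksquare$

## Appendix B. Lower Bound for Real Inputs

The next lemma supplies the rescaling. It is a diagonal, two-dimensional relative of Forster's normalization [15], computed under $Q$.

**Lemma 4.** *Let $\rho\in\mathbb R^m$ and $\chi\in\{0,1\}^m$ be site statistics of round $t$ with $\operatorname{av}(\chi)\ge1/2$. There are a constant $L\ge0$ and functions $s,r$ satisfying Conditions 1 and 2 in that round such that*
$$
\rho\odot s=Lr,\qquad\text{and}\qquad s_j=0\ \text{ whenever }\chi_j=0 .
$$

*Proof.* Let $\chi^0_j$ be the indicator that $\chi_j=1$ and $\rho_j=0$. If $\operatorname{av}(\chi^0)\ge1/4$, take $L=0$, $s=\chi^0$ and $r=\mathbf 1$.

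Otherwise, for $L>0$ put
$$
s_j=\frac{\chi_jL}{\sqrt{L^2+\rho_j^2}},\qquad r_j=\frac{\chi_j\rho_j}{\sqrt{L^2+\rho_j^2}} .
$$
By dominated convergence, $\operatorname{av}(s^2)$ is continuous in $L$. It tends to $\operatorname{av}(\chi^0)<1/4$ as $L\to0$, and to $\operatorname{av}(\chi)\ge1/2$ as $L\to\infty$. Choose $L$ with $\operatorname{av}(s^2)=1/4$. Since $s^2+r^2=\chi$, we also have $\operatorname{av}(r^2)\ge1/4$. $\blacksquare$

**Simulated runs.** Both lower bounds use the following convention. We define $(z_t,y_t)$ and $(s_t,r_t)$ recursively as functions of an arbitrary array $\zeta$. In doing so, we compute the weights by passing $\hat y_t=-y_t$ to the functions of Definition 1, whether or not this is the true prediction. Those functions are extended by zero outside their domains.

The recursion refers only to $Q$, so it is complete before Algorithm 1 is run. We then take an outcome of Algorithm 1 that satisfies (2). We check that every $y_t$ is the target's label and that $(w_t,b_t)$ predicts $-y_t$. By induction on $t$, the simulated run is then the true run on this sequence.

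*Proof of Theorem 3.* Let each coordinate be a site, so $m=n$. Take $\delta=20\gamma$, $w^*=u/\sqrt n$ and $b^*=0$. The choice of $T$ meets the numerical requirements of Theorem 1.

Assume inductively that $y_{1:t-1}$ is constant and that $z_{1:t-1,j}$ is a Borel function of $\zeta_{1:t-1,j}$. By locality, $b_t$ is constant and $w_t$ is a site statistic. Apply Lemma 4 with $\rho=w_t$ and $\chi=\mathbf 1$ to obtain $L_t,s_t,r_t$. Set
$$
y_t=\begin{cases}+1,&b_t>0,\\-1,&b_t\le0,\end{cases}\qquad\qquad z_t=\frac{y_t}{2\sqrt n}\,s_t\odot\zeta_t .
$$
This preserves the inductive assumption.

On an outcome satisfying (2), we have $\|z_t\|\le1$ and
$$
y_t\langle w^*,z_t\rangle=\frac{\langle u\odot s_t,\zeta_t\rangle}{2n}\ge\gamma,\qquad \langle w_t,z_t\rangle=\frac{y_tL_t}{2\sqrt n}\langle r_t,\zeta_t\rangle=0 .
$$
By the choice of $y_t$, the prediction is $-y_t$. $\blacksquare$

## Appendix C. Lower Bound for Boolean Inputs

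*Proof of Theorem 2.* Put
$$
m=\lfloor\sqrt{n/13}\rfloor,\qquad T=\lfloor e^{m/1000}\rfloor,\qquad \delta=2^{-m/4},\qquad N=2^{m/2}.
$$
For large $n$ we have $\kappa\le m$ and $T\ge e^{\sqrt n/4000}$, and the numerical requirements of Theorem 1 hold.

**Step 1: the target.** Merge blocks greedily into $m$ disjoint sites, each with between $3m$ and $4m$ coordinates. The remaining blocks form the *public part*, which has at least $9m^2$ coordinates.

Let $b^*=1$. In the public part, two coordinates get target weight $+1$, and $8m^2$ coordinates get target weight $-1$. In site $j$, for each $k=0,\dots,m-1$, choose three coordinates with *base values* $2^k,-2^k,-2^k$. The target weight of each is $u_j$ times its base value. All other coordinates have target weight zero, always receive input zero, and are ignored below.

A *null pattern* is a Boolean vector on a site whose selected base values sum to zero. It contributes zero to the target sum, whatever $u_j$ is.

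For an integer $p$ with $|p|<2^m$, let $\operatorname{code}(p)$ be the binary expansion of $|p|$. It is written on the coordinates with positive base values if $p\ge0$, and on the first copies of the negative base values otherwise. At site $j$ it contributes $u_jp$ to the target sum.

**Step 2: the examples.** Assume inductively that the past labels and past public inputs are constant, and that the past inputs of site $j$ are Borel functions of $\zeta_{1:t-1,j}$. Then $b_t$ and the public weights are constant, and the weights of site $j$ are Borel functions of $\zeta_{1:t-1,j}$. We drop the index $t$. All choices below are made in a fixed order, and inputs that are not mentioned are zero.

*Case 0: the hypothesis errs on some vector supported on the public part.* Present that vector with its label, which does not depend on $u$. Set $s=r=\mathbf 1$.

Suppose that Case 0 does not apply. The zero vector is classified correctly, so $b>0$. Let $A$ be the smaller of the learner's weights on the two public $+1$ coordinates. Each of these coordinates alone is a positive example, so
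$$
A\ge b>0. \tag{6}
$$
Both $+1$ coordinates together with any two public $-1$ coordinates form a negative example. The learner's weights on those two $-1$ coordinates therefore sum to less than $b-2A\le-A$. Pairing up the $-1$ coordinates, their total weight $W_-$ satisfies
$$
W_-<-4m^2A. \tag{7}
$$

Call a site *high* if some null pattern has learner weight at least $A$, and *low* if some null pattern has learner weight at most $-A$. Call it *regular* if it is neither. The indicator vectors $\chi^{\rm hi},\chi^{\rm lo},\chi^{\rm reg}$ are site statistics.

*Case 1: $\operatorname{av}(\chi^{\rm hi})\ge1/4$.* Set $y=-1$, $s=\chi^{\rm hi}$ and $r=\mathbf 1$. Every high site receives a null pattern of weight at least $A$.

*Case 2: Case 1 fails and $\operatorname{av}(\chi^{\rm lo})\ge1/4$.* Set $y=+1$, $s=\chi^{\rm lo}$ and $r=\mathbf 1$. Turn on one public $+1$ coordinate of weight $A$. Every low site receives a null pattern of weight at most $-A$.

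*Case 3: Cases 1 and 2 fail.* Then $\operatorname{av}(\chi^{\rm reg})\ge1/2$. Let $\rho_j$ be the learner's weight on the coordinate of site $j$ with base value $2^{m-1}$, divided by $2^{m-1}$. Apply Lemma 4 to $\rho$ and $\chi^{\rm reg}$ to obtain $L,s,r$. Define
$$
p_j=\begin{cases}\lfloor Ns_j\zeta_j\rfloor,&\rho_j\ge0,\\ \lceil Ns_j\zeta_j\rceil,&\rho_j<0.\end{cases}
$$
Set $y=+1$ and turn on all public $-1$ coordinates. Site $j$ receives $\operatorname{code}(p_j)$ if $|p_j|<2^m$, and zero otherwise.

The choice of case depends only on constants and on expectations under $Q$. The input of site $j$ depends only on $\zeta_{1:t,j}$. The inductive assumption is therefore preserved, and Conditions 1 and 2 hold in every case.

**Step 3: regular sites are nearly linear.** Fix a regular site $j$ in Case 3. Let $x_k,x_k',x_k''$ be the learner's weights on the coordinates with base values $2^k,-2^k,-2^k$. Regularity gives
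$$
|x_k+x_k'|<A,\qquad |x_k+x_k''|<A,\qquad |x_{k+1}+x_k'+x_k''|<A,
$$
the last for $k\le m-2$. Hence $|x_{k+1}-2x_k|<3A$.

The errors $e_k=x_k-2^k\rho_j$ satisfy $e_{m-1}=0$ and $|e_k|\le(|e_{k+1}|+3A)/2$. By downward induction $|e_k|\le3A$, and so $|x_k'+2^k\rho_j|\le4A$. A code turns on at most $m$ coordinates. Writing $w^{(j)}$ for the weights of the site, we obtain
$$
\big|\langle w^{(j)},\operatorname{code}(p)\rangle-\rho_jp\big|\le4mA\qquad\text{for }|p|<2^m. \tag{8}
$$

**Step 4: every round is a mistake.** Fix an outcome of Algorithm 1 that satisfies (2). Its second statement implies $s\ne0$ in every round.

In Case 0 the round is a mistake by construction.

In Case 1 at least one site is high. By (6), $\langle w,z\rangle\ge A\ge b$, while $\langle w^*,z\rangle=0$. The prediction is $+1$ and the label is $-1$.

In Case 2 at least one site is low. Hence $\langle w,z\rangle\le A-A<b$, while $\langle w^*,z\rangle=1$. The prediction is $-1$ and the label is $+1$.

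In Case 3 we have $|p_j|\le2N\sqrt m+1<2^m$, so every site receives its code. A site that is not regular has $s_j=0$, hence $p_j=0$, and contributes nothing. The direction of rounding gives
$$
\sum_j\rho_jp_j\le N\langle\rho\odot s,\zeta\rangle=NL\langle r,\zeta\rangle=0 .
$$
By (7) and (8),
$$
\langle w,z\rangle\le W_-+4m^2A+\sum_j\rho_jp_j<0<b,
$$
so the prediction is $-1$. On the other hand, (2) gives
$$
\langle w^*,z\rangle=\sum_ju_jp_j-8m^2\ge N\langle u\odot s,\zeta\rangle-m-8m^2\ge\frac{2^{m/4}m}{10}-m-8m^2\ge1,
$$
so the label is $+1$.

All $T$ rounds are thus correctly labeled mistakes. $\blacksquare$

## Appendix D. Local Learning from Random Examples

We use the following standard bound [16]. There is $K=O((n\log(1/\varepsilon)+\log(1/\eta))/\varepsilon)$ such that, for any distribution and target gate, with probability at least $1-\eta/6$, every gate consistent with $K$ i.i.d. examples has error at most $\varepsilon$. Stopping after a run of correct predictions is the conversion of Angluin [17].

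*Proof of Theorem 4.* For an integer $R$ put
$$
H=2K+2KnR,\qquad \ell=\lceil\varepsilon^{-1}\ln(3H/\eta)\rceil .
$$
Since $\ell$ is logarithmic in $R$, some polynomially bounded $R$ satisfies $2Kn\ell/R\le\eta/3$. Fix such an $R$. A run uses at most $H\ell$ examples.

We first give each weight and the threshold a private memory, updated only on mistakes. The rule has three stages, timed by the number of mistakes.

1. *Store.* Use $(w,b)=(0,1/2)$ for $K$ mistakes, which are positive examples. Then use $(0,-1/2)$ for $K$ mistakes, which are negative examples. Each weight stores its own input bits.
2. *Broadcast.* For each stored example $(z,y)$ and each coordinate $i$, spend $R$ mistakes with $b=-y/2$, $w_i=-yz_i$ and all other weights zero. Everyone decodes $z_i$ as $1$ exactly when one of these mistakes has label $y$.
3. *Solve.* Everyone runs the same polynomial-time linear programming algorithm on the decoded sample. It returns a consistent integer gate $(v,c)$, or zeros if none exists. Set $w=v$ and $b=c-1/2$.

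There are three ways to fail.

First, one of the first $H$ hypotheses may have error above $\varepsilon$ and survive $\ell$ examples. This has probability at most $He^{-\varepsilon\ell}\le\eta/3$.

Second, a completed broadcast may be decoded wrongly. If the stored bit is $0$, the hypothesis always predicts $y$. No mistake then has label $y$, and decoding is correct. If the stored bit is $1$, the hypothesis predicts $-y$ exactly when the current $i$-th input is $1$. Let $q$ be the probability that a fresh example has $i$-th input $1$ and label $y$. Each mistake in this slot has label $y$ with conditional probability at least $q$.

The stored example was one of the $\ell$ examples that followed the preceding mistake, or the start of the run. So the probability that it was stored and has bit $1$ is at most $\ell q$. A wrong decoding of this bit therefore has probability at most
$$
\ell q(1-q)^R\le\ell/R.
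$$
Summing over the $2Kn$ bits gives at most $\eta/3$.

Third, the stored sample may be unrepresentative. Stage 1 can finish only if both labels have positive probability. In that case, ignoring early stopping, it produces $K$ i.i.d. examples from each of the two label-conditional distributions. With probability at least $1-\eta/3$, every consistent gate has error at most $\varepsilon$ under both, and hence under their mixture.

Outside these three events, the final hypothesis has error at most $\varepsilon$.

It remains to remove the memories. Each memory holds an index, a mistake counter, stored bits and past labels, and fits in a bit string of fixed polynomial length. In the rule above, the weights are integers and the threshold is a half-integer, so $|\langle w,z\rangle-b|\ge1/2$ on $\{0,1\}^n$.

Let $k=\lceil\log_2(4(n+1))\rceil$. Add to each parameter $2^{-k}$ times the binary fraction that spells its memory. These additions change $\langle w,z\rangle-b$ by less than $1/4$, so no prediction changes. The memory, including the index, can be read from the parameter modulo $1/2$. A single polynomial-time function $F$ can therefore decode the memory, update it and encode it again. $\blacksquare$
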